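# Root-Exponential Convergence of Steepest Descent with Exponential Smoothing for Finite Minimax Problems with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential smoothing turns a finite minimax problem into smooth problems whose ill-conditioning grows with the precision. We show that plain steepest descent can overcome this ill-conditioning. For twice continuously differentiable functions, near a local minimizer with quadratic growth, a preassigned sequence of precisions and stepsizes reaches the tolerance $t$ in $O(\log^2(1/t))$ steps, provided that its two parameters are large enough. Convexity, strict complementarity, and independence of the active gradients are not required. A parameter-free variant has the same rate from any starting point, if it accumulates at such a minimizer.

The order $\log^2(1/t)$ is optimal for the last iterate of open-loop rules with stepsizes at most one, already for two strongly convex functions of two variables. Near nondegenerate minimizers, a feedback rule needs only $O(\log(1/t))$ steepest descent steps. Thus, on nondegenerate problems, feedback is provably faster than all such open-loop rules.

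**Key Words.** Finite minimax, exponential smoothing, steepest descent, quadratic growth, open-loop and feedback rules, lower complexity bounds.

## 1. Introduction

Consider the finite minimax problem

$$(\mathrm P)\quad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{j\in Q}f^j(x),\tag{1}$$

where $Q\triangleq\{1,\dots,q\}$ and the functions $f^j$ are smooth. Its exponential smoothing with precision $p>0$ is

$$\psi_p(x)\triangleq\frac1p\log\sum_{j\in Q}\exp(pf^j(x)).\tag{2}$$

The simplest way to use (2) is the iteration

$$x_{i+1}=x_i-\lambda_i\nabla\psi_{p_i}(x_i).\tag{3}$$

A rule for selecting $(p_i,\lambda_i)$ is *open-loop* if the sequence is fixed before the computation starts. It is a *feedback* rule if it uses quantities observed along the way.

Xu (Ref. 1) increased the precision geometrically in a Newton method. Polak, Royset, and Womersley (Ref. 2) found this open-loop choice fragile, because $\psi_p$ becomes ill-conditioned as $p$ grows. They proposed a feedback rule, proved that bounded sequences of iterates have a stationary accumulation point, and reported good results for (3) on problems with many variables. Their work raises two questions. How much must the ill-conditioning slow down (3)? Is feedback better than the best open-loop rule?

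Pee and Royset (Ref. 3) obtained sublinear rates for smoothing algorithms. Acceleration gives $O(1/t)$ steps for the tolerance $t$ on convex problems (Ref. 4), and about $t^{-1/2}$ steps on strongly convex ones; see Ref. 5 for a recent discussion. Restarting gives a linear rate on polyhedral problems (Ref. 6). Where the growth of $\psi$ is only quadratic, the bounds for (3) that we know of are powers of $1/t$.

Faster rates are known for methods that do more in each iteration. These methods solve direction-finding subproblems (Refs. 7–9), update multipliers (Refs. 10–11), or maintain several points (Ref. 12). The result closest to ours is due to Davis and Jiang (Ref. 13). Their method aggregates subgradients and needs $O(\log^3(1/t))$ evaluations locally. It covers a wider class of nonsmooth functions, but requires an active manifold in addition to quadratic growth.

In this paper, we prove the following results for twice continuously differentiable $f^j$.

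(a) Near any local minimizer with quadratic growth, an explicit open-loop rule with sufficiently large parameters gives $\|x_i-\hat x\|\le Ce^{-\beta\sqrt i}$ (Theorem 3.1). A parameter-free version has this rate from any starting point, if it accumulates at such a minimizer (Theorem 3.2).

(b) No open-loop rule with $\lambda_i\le1$ improves the order $\sqrt i$ uniformly on a certain compact family of nondegenerate, strongly convex problems with $n=q=2$ (Theorem 4.1).

(c) Near any nondegenerate minimizer, a feedback rule with sufficiently large parameters makes (3) converge linearly (Theorem 4.2).

The idea of alternating short and long steps is not ours. It is used for clustered spectra in Refs. 14–15, and for smooth functions with fourth-order growth in Ref. 16. Geometrically decreasing steps go back to Ref. 17, and sweeps of reciprocal eigenvalue estimates appear in Ref. 18. The new ingredient in (a) is a cycle in the precision. After each long step, the precision is lowered, which pushes the iterate away from the active functions that carry no multiplier. It is then raised fast enough to make the weights of these functions negligible. Only two scales of curvature remain, however degenerate the minimizer is.

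Section 2 collects the properties of the smoothing. Section 3 contains the algorithms for (a), and Section 4 proves (b) and (c).

## 2. Smooth Approximations

**Assumption 2.1.** The functions $f^j$, $j\in Q$, are twice continuously differentiable.

The weights $\mu_p^j(x)\triangleq\exp(p(f^j(x)-\psi_p(x)))$ sum to one, and

$$\nabla\psi_p=\sum_{j\in Q}\mu_p^j\nabla f^j,\qquad \psi_{p,xx}=\sum_{j\in Q}\mu^j_pf^j_{xx}+pS_p,\tag{4}$$

where

$$S_p\triangleq\sum_{j\in Q}\mu_p^j(\nabla f^j-\nabla\psi_p)(\nabla f^j-\nabla\psi_p)^T.\tag{5}$$

Since the entropy of the weights is at most $\log q$,

$$\psi\le\psi_p\le\sum_{j\in Q}\mu_p^jf^j+(\log q)/p\le\psi+(\log q)/p.\tag{6}$$

**Assumption 2.2.** There is a $c>0$ such that $\psi(x)\ge\psi(\hat x)+c\|x-\hat x\|^2$ for all $x$ near $\hat x$.

Whenever Assumption 2.2 is used in a proof or a lemma, we normalize $\hat x=0$ and $\psi(0)=0$. Let

$$A\triangleq\{j\mid f^j(0)=0\},\qquad a_j\triangleq\nabla f^j(0).$$

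Fix a closed ball $\mathcal B$ about $0$ on which the growth inequality holds and $f^j\le-c_0<0$ for $j\notin A$. Let $G\ge1$ and $L$ bound the norms of the gradients and Hessians of the $f^j$ on $\mathcal B$. Since $\psi_p\ge0$ on $\mathcal B$,

$$\mu_p^j(x)\le\exp(pf^j(x)),\qquad x\in\mathcal B.\tag{7}$$

A *multiplier* is a probability vector $\nu$ on $A$ with $\sum\nu^ja_j=0$. Multipliers exist because $0$ is a local minimizer. Let $J$ be the union of their supports. Let $V\triangleq\operatorname{span}\{a_j\mid j\in J\}$, and let $P$ be the orthogonal projection onto $V$.

Given a positive integer $M$, the *short step* and the *long step* with precision $p$ are, respectively,

$$x\mapsto x-\nabla\psi_p(x)/(Mp),\qquad x\mapsto x-\nabla\psi_p(x)/M.\tag{8}$$

Constants $C$, and those in $O(\cdot)$, depend on the problem but not on $M$ or on the precision. The symbol $o(\cdot)$ refers to the precision tending to infinity with $M$ fixed, uniformly over the starting points considered.

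The first lemma is a form of the Goldman–Tucker partition (Ref. 19).

**Lemma 2.1.** Suppose that Assumptions 2.1 and 2.2 hold. Then there exist $\gamma>0$ and $d\in V^\perp$ such that

$$\max_{j\in J}\langle a_j,y\rangle\ge\gamma\|y\|\quad(y\in V),\qquad \langle a_j,d\rangle\le-1\quad(j\in A\setminus J).\tag{9}$$

**Proof.** By averaging, some multiplier $\nu$ has support $J$. If $y\in V$ and $\langle a_j,y\rangle\le0$ for all $j\in J$, then $\sum\nu^j\langle a_j,y\rangle=0$ forces $y=0$. Compactness gives $\gamma$.

Suppose that a convex combination $a$ of the $a_j$, $j\in A\setminus J$, lies in $V$. Write $-a=\sum_J\beta_ja_j$. Adding a multiple of $\nu$, we may assume that all $\beta_j\ge0$. After normalization, we obtain a multiplier that is not supported in $J$, which is impossible. Strict separation of this convex hull from $V$ gives $d$. If $A=J$, take $d=0$. □

For $b\in\mathbb R^J$, define a function on $V$ by

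$$\Phi_b(y)\triangleq\log\sum_{j\in J}\exp(\langle a_j,y\rangle+b_j).$$

By (9), $\Phi_0(y)\ge\gamma\|y\|$. Hence $\Phi_0$ has a minimizer $\bar y$, with $\|\bar y\|\le(\log q)/\gamma$. With $x\in\mathcal B$ and $p>0$, we associate

$$y=pPx,\qquad b_j=p(f^j(x)-\langle a_j,x\rangle),$$

$$g_p(x)\triangleq\nabla\Phi_b(y),\qquad w_p(x)\triangleq\sum_{j\notin J}\mu_p^j(x).$$

Then $g_p=\sum_J\mu_p^ja_j/(1-w_p)$, and therefore

$$\|b\|_\infty\le pL\|x\|^2/2,\qquad\|\nabla\psi_p(x)-g_p(x)\|\le L\|x\|+2Gw_p(x).\tag{10}$$

**Lemma 2.2.** Suppose that Assumptions 2.1 and 2.2 hold. Let $B>0$, and put

$$K\triangleq2+4(LB+\log q+1)/\gamma.$$

Then there is a $\kappa>0$ such that

$$\kappa I\preceq\nabla^2\Phi_b(y)\preceq G^2I\quad\text{for }\|y\|\le K,\ \|b\|_\infty\le LB/2.\tag{11}$$

Moreover, there is an $\epsilon_0>0$ such that the following holds for all large $M$. Let $x^+$ result from $x$ by a short step with precision $p$. Suppose that $x,x^+\in\mathcal B$ have norm at most $\rho$, and that

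$$p\rho^2\le B,\qquad\epsilon\triangleq\rho+w_p(x)\le\epsilon_0,\qquad p\|Px\|\le K.$$

Then

$$(1+M^{-2})\,p\|Px^+\|\le K,\tag{12}$$

$$\|g_p(x^+)\|\le(1-\kappa/M)\|g_p(x)\|+C\epsilon/M.\tag{13}$$

**Proof.** For a unit vector $v\in V$, the number $\langle v,\nabla^2\Phi_b(y)v\rangle$ is the variance of $\langle a_j,v\rangle$, $j\in J$, under weights that are bounded away from zero. The largest of these values is at least $\gamma$, and the smallest is at most $-\gamma$. This gives (11).

Let $g=g_p(x)$, $h=P\nabla\psi_p(x)$, and $y^+=pPx^+=y-h/M$. The entropy bound, (9), and (10) give

$$\langle g,y\rangle\ge\gamma\|y\|-LB-\log q.$$

Choose $\epsilon_0$ so small that (10) implies $\|h-g\|\le\gamma/2$. If $\|y\|\ge K/2$, then $\langle h,y\rangle\ge1$. Hence, for $M\ge G^2$,

$$\|y^+\|^2\le K^2-2/M+G^2/M^2\le K^2-1/M.$$

If $\|y\|<K/2$, the final bound also holds for large $M$, since $\|y^+\|\le K/2+G/M$. For $M\ge3K^2$, it implies (12).

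Next, $\nabla\Phi_b(y^+)=g-\bar Hh/M$, where the averaged Hessian $\bar H$ satisfies the bounds in (11). Thus

$$\|\nabla\Phi_b(y^+)\|\le(1-\kappa/M)\|g\|+C\epsilon/M.$$

The step changes each $b_j$ by at most $pL\rho\|x^+-x\|\le LG\rho/M$. Since $\nabla\Phi_b$ is $G$-Lipschitz in $b$ for the maximum norm, (13) follows. □

## 3. Algorithms

Both algorithms of this section are built on one subroutine. Its precisions and stepsizes depend only on two positive integers $M$ and $\ell$.

**Subroutine 3.1.** Precision Cycle.

Parameters. $M,\ell$. Set $p'=\ell^{1/4}2^\ell$, $p''=4^\ell$, and $\omega=(p''/p')^{1/(M^2\ell)}$.

- Substep 1. Take $\ell$ short steps with precision $p'$.
- Substep 2. For $k=0,\dots,M^2\ell-1$, take one short step with precision $p'\omega^k$.
- Substep 3. Take $M^2\ell$ short steps with precision $p''$.
- Substep 4. Take one long step with precision $p''$.

An $(M,\ell)$-*run* consists of $M^2$ consecutive calls of Subroutine 3.1. It has at most $4M^4\ell$ steps.

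**Algorithm 3.1.** Open-Loop Algorithm.

Parameters. $M,\ell_0$.

Data. $x_0\in\mathbb R^n$.

- Step 0. Set $\ell=\ell_0$.
- Step 1. Perform an $(M,\ell)$-run from the current point.
- Step 2. Replace $\ell$ by $\ell+1$, and go to Step 1.

In the analysis, we write

$$r\triangleq2^{-\ell},\qquad R^2\triangleq8(1+\log q)/c.$$

**Lemma 3.1.** Suppose that Assumptions 2.1 and 2.2 hold. There is an $M_0$ such that, for every $M\ge M_0$ and all sufficiently large $\ell$, the following holds. If Subroutine 3.1 starts at $x$ with $\|x\|\le Rr$, then all its iterates have norm at most $2Rr$. Its output $x^+$, and the point $\tilde x$ reached at the end of Substep 3, satisfy

$$\|x^+\|^2\le\|x\|^2-(4/M)\big(\psi(\tilde x)-cR^2r^2/8\big),\tag{14}$$

$$\|x^+\|^2\le(1-4c/M)\|x\|^2+(4c/M)R^2r^2/8.\tag{15}$$

**Proof.** We use Lemma 2.2 with $B=4R^2$ and $\rho=2Rr$, and follow the substeps in order.

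(i) *Substep 1.* On $\mathbb R^n$, let

$$\Phi(\xi)\triangleq\log\sum_{j\in A}\exp\langle a_j,\xi\rangle,\qquad\Phi^*\triangleq\Phi_0(\bar y).$$

Then $\Phi\ge\Phi^*$. Consider the model sequence

$$\xi_0=p'x,\qquad\xi_{k+1}=\xi_k-\nabla\Phi(\xi_k)/M.$$

The function $\Phi$ is convex and has a $G^2$-Lipschitz gradient. For $M\ge G^2$, the iteration map is therefore nonexpansive, and $\Phi(\xi_k)$ is nonincreasing. The descent lemma and convexity give, for every $z$,

$$\|\xi_{k+1}-z\|^2\le\|\xi_k-z\|^2-(2/M)\big(\Phi(\xi_{k+1})-\Phi(z)\big).\tag{16}$$

Take $z=\bar y+(\log\ell)d$. By (9), $\Phi(z)\le\Phi^*+C/\ell$. Summing (16), and using $\|\xi_0\|\le R\ell^{1/4}$, we obtain

$$\|\xi_k\|\le\|\xi_0\|+C\log\ell\quad(k\le\ell),\qquad\Phi(\xi_\ell)\le\Phi^*+CM\ell^{-1/2}.\tag{17}$$

If $\|x'\|\le2Rr$ and $j\in A$, then $p'f^j(x')=\langle a_j,p'x'\rangle+O(\ell^{1/4}r)$. The weights with $j\notin A$ are at most $e^{-c_0p'}$. Hence

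$$\nabla\psi_{p'}(x')=\nabla\Phi(p'x')+O(\ell^{1/4}r).$$

Let $x_k$ denote the actual iterates of Substep 1. Nonexpansiveness, (17), and induction show that, for $k\le\ell$,

$$\|p'x_k-\xi_k\|=O(\ell^{5/4}r),\qquad\|x_k\|\le\|x\|+o(r).$$

It follows that

$$e^{\Phi_0(p'Px_\ell)}+\sum_{j\in A\setminus J}e^{p'\langle a_j,x_\ell\rangle}\le e^{\Phi^*}+CM\ell^{-1/2}.$$

The first term on the left is at least $e^{\Phi^*}$, and $\Phi^*\le\log q$. Consequently, for large $\ell$,

$$p'\|Px_\ell\|\le K,\qquad p'\langle a_j,x_\ell\rangle\le-(\log\ell)/3\quad(j\in A\setminus J).\tag{18}$$

(ii) *Substeps 2 and 3.* We have

$$2^{1/(2M^2)}\le\omega\le2^{1/M^2}\le1+M^{-2}.$$

The total length of the steps in these two substeps is thus at most

$$4MG/p'+M\ell G/p''\le5MG/p'=o(r).$$

In particular, the iterates have norm at most $2Rr$, and

$$\|\tilde x\|^2\le\|x\|^2+o(r^2).\tag{19}$$

By (18), at each of these iterates and for $j\in A\setminus J$,

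$$p'f^j\le-(\log\ell)/3+5MG^2+o(1)\le-(\log\ell)/4.$$

The final bound also holds for $j\notin A$. By (7), at the current precision $p$,

$$w_p\le q\,\ell^{-p/(4p')}.\tag{20}$$

Hence $w_p=o(1)$ throughout, and $w_{p''}\le r^2$ in Substep 3.

Starting from (18), inequality (12) preserves the condition $p\|Px\|\le K$ while the precision grows. We then apply (13) to the $M^2\ell$ steps of Substep 3. For $\kappa M\ge1$, we obtain

$$\|g_{p''}(\tilde x)\|\le Ge^{-\kappa M\ell}+Cr/\kappa=O(r).$$

Together with (10), this gives

$$\|P\tilde x\|\le Kr^2,\qquad\|\nabla\psi_{p''}(\tilde x)\|\le C_1r,\tag{21}$$

where $C_1$ does not depend on $M$.

(iii) *Substep 4.* For $j\in J$, Taylor's formula gives

$$\langle\nabla f^j(\tilde x),\tilde x\rangle=2f^j(\tilde x)-\langle a_j,\tilde x\rangle+o(r^2).$$

Multiply by $\mu^j_{p''}(\tilde x)$ and sum over $J$. The linear terms contribute

$$(1-w_{p''})\langle g_{p''}(\tilde x),P\tilde x\rangle=O(r^3).$$

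Since $f^j(\tilde x)<0$ for $j\notin J$, inequality (6) implies that

$$\sum_{j\in J}\mu_{p''}^jf^j(\tilde x)\ge\psi(\tilde x)-r^2\log q.$$

The indices outside $J$ contribute $O(r^3)$ to $\langle\nabla\psi_{p''}(\tilde x),\tilde x\rangle$. Therefore,

$$\langle\nabla\psi_{p''}(\tilde x),\tilde x\rangle\ge2\psi(\tilde x)-2r^2\log q-o(r^2).$$

For $M\ge C_1^2$ and large $\ell$, it follows from (21) that

$$\|x^+\|^2\le\|\tilde x\|^2-(4/M)\big(\psi(\tilde x)-(\log q+1/2)r^2\big).\tag{22}$$

The error in (19) is eventually at most $2r^2/M$, which proves (14). To obtain (15), take $M\ge4c$, substitute $\psi(\tilde x)\ge c\|\tilde x\|^2$ in (22), and then use (19). □

**Lemma 3.2.** Let $M$ and $\ell$ be as in Lemma 3.1, with $cM\ge6$. Consider an $(M,\ell)$-run that starts in the ball $\|x\|\le Rr$. Then:

(i) all its iterates have norm at most $2Rr$;

(ii) its last iterate has norm at most $Rr/2$;

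(iii) one of its iterates satisfies $\psi\le cR^2r^2/6$.

**Proof.** By (15), every call of the subroutine starts in the same ball, which gives (i). After $M^2$ calls, the squared norm is at most

$$(e^{-4cM}+1/8)R^2r^2\le R^2r^2/4.$$

Finally, summing (14) over the calls gives

$$\min\psi(\tilde x)\le cR^2r^2/8+R^2r^2/(4M)\le cR^2r^2/6.\qquad\square$$

**Theorem 3.1.** Suppose that Assumptions 2.1 and 2.2 hold. Let $M$ be sufficiently large, and let $\ell_0$ be sufficiently large for this $M$. If $\|x_0-\hat x\|\le R2^{-\ell_0}$, then the iterates of Algorithm 3.1 satisfy

$$\|x_i-\hat x\|\le2R\cdot2^{-\sqrt i/(2M^2)},\qquad i\ge1,\tag{23}$$

where $i$ counts all steps. In particular, $\psi(x_i)-\psi(\hat x)\le t$ after $O(M^4\log^2(1/t))$ steps.

**Proof.** By Lemma 3.2 and induction, the $(M,\ell)$-run stays within $2R2^{-\ell}$ of $\hat x$. An iterate of this run has index $i\le4M^4\ell^2$. □

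**Remark 3.1.** The thresholds for $M$ and $\ell_0$ depend only on $q$, $G$, $L$, $c$, $c_0$, $\gamma$, $\|d\|$, the radius of $\mathcal B$, and the modulus of continuity of the Hessians. The dimension $n$ does not enter otherwise.

The next algorithm needs neither parameters nor a good starting point. It stores one incumbent point $z$.

**Algorithm 3.2.** Parameter-Free Algorithm.

Data. $z\in\mathbb R^n$.

- Step 0. Set $k=1$.
- Step 1. Set $z_k=z$.
- Step 2. For $\ell=1,\dots,2^k$ in turn, and for each $M\le\ell$ with $M^3\ell\le2^k$, perform an $(M,\ell)$-run from $z$. After each run, replace $z$ by a minimizer of $\psi(x)+\|x-z\|^3$ over the iterates of that run, including $z$ itself.
- Step 3. Replace $k$ by $k+1$, and go to Step 1.

**Theorem 3.2.** Suppose that Assumption 2.1 holds, and let $\hat x$ be an accumulation point of the sequence $\{z_k\}$ of Algorithm 3.2. Then:

(i) $\hat x$ is stationary; i.e., $0\in\operatorname{conv}\{\nabla f^j(\hat x)\mid f^j(\hat x)=\psi(\hat x)\}$.

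(ii) If Assumption 2.2 holds at $\hat x$, then the incumbents converge to $\hat x$. There are $C,\beta>0$ such that the incumbent after $i$ steps satisfies $\|z-\hat x\|\le Ce^{-\beta\sqrt i}$.

**Proof.** The incumbent values decrease to $\psi(\hat x)$. Each update $z\mapsto z^+$ satisfies $\|z^+-z\|^3\le\psi(z)-\psi(z^+)$. Hence the changes in $z$ and in $\psi(z)$ both tend to zero.

(i) Suppose that $\hat x$ is not stationary. By (4), there are a ball about $\hat x$ and an $\epsilon>0$ such that $\|\nabla\psi_p\|\ge\epsilon$ on this ball for all large $p$. Let $G$ and $L$ bound the derivatives of the $f^j$ there, and fix $M\ge L+G^2$. Then $\|\psi_{p,xx}\|\le Mp$ on the ball for $p\ge1$.

For large $\ell$, Substep 1 stays in the ball whenever it starts at a point $z$ of the concentric ball of half the radius. Each of its steps decreases $\psi_{p'}$ by at least $\epsilon^2/(2Mp')$. By (6), its last point $x$ satisfies

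$$\psi(x)+\|x-z\|^3-\psi(z)\le\frac{\log q-\ell\epsilon^2/(2M)}{p'}+\Big(\frac{\ell G}{Mp'}\Big)^3.$$

Fix $\ell\ge M$ so large that the right side is negative. For all large $k$, the $(M,\ell)$-run is among the first $\ell^2$ runs of Step 2. Its starting point is therefore at a distance from $z_k$ that tends to zero. Thus $\psi(z)$ decreases by a fixed amount infinitely often, a contradiction.

(ii) Eventually, an incumbent that lies in $\mathcal B$ is arbitrarily close to $\hat x$, by quadratic growth. The next incumbent then lies in $\mathcal B$ as well. Hence the incumbents converge to $\hat x=0$.

Fix $M$ and $\ell_0\ge M$ such that Lemma 3.2 applies, and $(3Rr)^3\le cR^2r^2/12$, for all $\ell\ge\ell_0$. For large $k$, Step 2 starts with $\psi(z)\le cR^24^{-\ell_0}$. Suppose that $\psi(z)\le cR^2r^2$ before the $(M,\ell)$-run. Then $\|z\|\le Rr$, and Lemma 3.2 gives

$$\psi(z^+)\le cR^2r^2/6+(3Rr)^3\le cR^2r^2/4.$$

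The other runs cannot increase $\psi(z)$. By induction on $\ell$,

$$\|z_{k+1}\|\le R\,2^{-2^k/M^3}.$$

The $k$th execution of Step 2 has at most

$$\sum_{m\ge1}4m^4(2^k/m^3)^2\le7\cdot4^k$$

steps. The first $k$ executions thus have at most $10\cdot4^k$ steps, and the rate follows. □

**Corollary 3.1.** Suppose that Assumption 2.1 holds and that all $f^j$ are strongly convex. Then, from every starting point, Algorithm 3.2 solves (P) to the tolerance $t$ in $O(\log^2(1/t))$ steps, with a constant that depends on the problem and on the starting point.

**Proof.** The level sets of $\psi$ are bounded, and its only stationary point satisfies Assumption 2.2. □

## 4. Comparison of Open-Loop and Feedback Rules

We call a minimizer *nondegenerate* if it satisfies Assumption 2.2 and the following condition.

**Assumption 4.1.** The vectors $a_j$, $j\in A$, are affinely independent, and $J=A$.

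### 4.1. Lower Bound for Open-Loop Rules

Let $\chi(v)\triangleq v^2/(1+v^2)$. Let $\mathcal F$ be the family of problems with $x=(u,v)\in\mathbb R^2$ and the two functions

$$f^\pm(u,v)=(u^2+v^2)/4-\eta\chi(v)\sin u+\theta v\pm\sigma v,\tag{24}$$

where $\eta\in[0,1/12]$, $\theta\in\{0,1/2\}$, and $\sigma\in[1,2]$.

The Hessian of $\chi(v)\sin u$ has norm at most $3$, so $f^\pm_{xx}\succeq I/4$. The origin is a nondegenerate minimizer of every member of $\mathcal F$. The quantities in Remark 3.1 can be chosen uniformly on $\mathcal F$. Hence a single open-loop rule reaches $\|x_i\|\le t$ in $O(\log^2(1/t))$ steps, for all members and all starting points in a fixed ball.

**Lemma 4.1.** Let $\zeta(z)\triangleq(\tanh z)/z$. For $\alpha\in[1/2,1]$, $\beta\ge0$, and $z>0$,

$$\max\{|\alpha-\beta\zeta(z)|,\ |\alpha-\beta\zeta(z/2)|\}\ge\min\{1,|\alpha-\beta|\}/100.$$

**Proof.** The duplication formula and the identity $\tanh'=1-\tanh^2$ give

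$$\zeta(z/2)=(1+\tanh^2(z/2))\zeta(z),\qquad1-\tanh^2z\le\zeta(z)\le1.\tag{25}$$

Let $\epsilon$ be the maximum in the statement. We may assume that $\epsilon\le1/100$. The first relation in (25) gives

$$\tanh^2(z/2)\le2\epsilon/(\alpha-\epsilon)\le5\epsilon.$$

Hence $\zeta(z/2)\ge1-5\epsilon$ and $\beta\le2$. It follows that $|\alpha-\beta|\le\epsilon+5\beta\epsilon\le11\epsilon$. □

**Theorem 4.1.** For every $\rho\in(0,1]$, there is a $t_0>0$ with the following property. Let $t\le t_0$, and let $p_i>0$ and $\lambda_i\in(0,1]$, $0\le i<T$, be given numbers. Suppose that (3) yields $\|x_T\|\le t$ for every problem in $\mathcal F$ and every $\|x_0\|\le\rho$. Then

$$T\ge\log^2(1/t)/1200.$$

**Proof.** Let $E=\log(1/t)$. We may assume that $T\le E^2$. In this proof, the constants $C$ are absolute.

(i) *The stepsizes have a large sum.* For $\eta=0$ and $x_0=(\rho,0)$,

$$t\ge u_T=\rho\prod_i(1-\lambda_i/2)\ge\rho\exp\Big(-\sum_i\lambda_i\Big).$$

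Hence, for small $t$, there is an index $s$ such that

$$E/4\le\sum_{i=s}^{T-1}\lambda_i\le E/4+1.\tag{26}$$

Let $I\triangleq\{i\mid s\le i<T,\ \lambda_i\ge t^{1/12}\}$. Then $|I|\ge E/4-Tt^{1/12}\ge E/5$.

(ii) *The last iterates have small $v$.* From now on, let $\eta=t^{1/4}$, $u_0=0$, and $v_0\in[0,\rho]$. The iteration reads

$$u_{i+1}=(1-\lambda_i/2)u_i+\lambda_i\eta\chi(v_i)\cos u_i,\tag{27}$$

$$v_{i+1}=(1-\lambda_i/2+\lambda_ie_i)v_i-\lambda_i\big(\theta+\sigma\tanh(p_i\sigma v_i)\big),\tag{28}$$

where $e_i=2\eta(1+v_i^2)^{-2}\sin u_i$. By induction,

$$0\le u_i\le2\eta,\qquad|e_i|\le4\eta^2,\qquad|v_i|\le12,\qquad|v_{i+1}-v_i|\le12\lambda_i.$$

All terms in (27) are nonnegative, and $\cos u_i\ge1/2$. By (26),

$$t\ge u_T\ge(\eta/2)e^{-E/4-1}\sum_{i=s}^{T-1}\lambda_i\chi(v_i).$$

Thus $\sum_{i\ge s}\lambda_iv_i^2\le Ct^{1/2}$. By convexity of $|v|^3$,

$$|v_i|^3-|v_{i+1}|^3\le3v_i^2|v_{i+1}-v_i|\le36\lambda_iv_i^2.$$

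Summing, and using $|v_T|\le t$, we obtain

$$|v_i|\le Ct^{1/6},\qquad s\le i\le T.\tag{29}$$

(iii) *The steps in $I$ are unstable.* By (28) and (29),

$$|\theta+\sigma\tanh(p_i\sigma v_i)|\le Ct^{1/12},\qquad i\in I.\tag{30}$$

First take $\theta=1/2$ and $\sigma=1$. Then (30) implies that $p_i|v_i|\ge1/4$. By (29),

$$\lambda_ip_i\ge t^{-1/12}/C,\qquad i\in I.$$

Because the rule is open-loop, this inequality remains true for $\theta=0$, which we assume from now on. In this case, (25) and (30) give $\zeta(p_i\sigma|v_i|)\ge3/4$ whenever $v_i\ne0$. By (28), for small $t$,

$$|v_{i+1}|\ge(3\lambda_ip_i/4-1)|v_i|\ge t^{-1/13}|v_i|,\qquad i\in I.\tag{31}$$

(iv) *The other steps contract only moderately.* Put

$$m_i\triangleq\min\{1,\ |1-\lambda_i/2-\lambda_ip_i\sigma^2|\}.$$

Let $\sigma^2$ be uniformly distributed on $[1,2]$. If $m_i\le\epsilon\le1/4$ for some $\sigma^2\in[1,2]$, then $\lambda_ip_i\ge1/8$. Hence $\Pr(m_i\le\epsilon)\le16\epsilon$ for all $\epsilon>0$, and the expectation of $\log(1/m_i)$ is at most $4$. Note also that $T\eta^2\to0$ as $t\to0$. By Markov's inequality and a union bound, we can fix $\sigma$ such that

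$$\sum_{i<T}\log(1/m_i)\le12T,\qquad m_i\ge800\eta^2\quad(i<T).\tag{32}$$

Let $D_i$ be the maximum of $|v_i|$ over $v_0\in[0,\rho]$. The iterate $v_i$ depends continuously on $v_0$ and vanishes when $v_0=0$. Therefore, $|v_i|$ takes both values $D_i$ and $D_i/2$. Apply Lemma 4.1 to (28), with

$$\alpha=1-\lambda_i/2,\qquad\beta=\lambda_ip_i\sigma^2,\qquad z=p_i\sigma D_i.$$

We find that

$$D_{i+1}\ge(m_i/100-4\eta^2)D_i/2\ge m_iD_i/400.$$

Use this bound for $i\notin I$, and (31) for $i\in I$. Since $\log400<6$, it follows from (32) that

$$t\ge D_T\ge\rho\exp(E^2/65-18T).$$

For $t\le\rho$, this gives $T\ge E^2/1170$. □

### 4.2. Linearly Convergent Feedback Rule

The lower bound exploits the fact that an open-loop rule cannot observe the large eigenvalues of $\psi_{p,xx}$. By (4), first derivatives suffice to estimate them. The nonzero eigenvalues of $S_p$ are those of the $q\times q$ Gram matrix of the vectors $(\mu_p^j)^{1/2}(\nabla f^j-\nabla\psi_p)$.

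**Subroutine 4.1.** Stepsize Feedback.

- Substep 1. At the current point, find the eigenvalues $s_1,\dots,s_m$ of $S_p$ that exceed $p^{-1/4}$, with multiplicities.
- Substep 2. Take $m$ steps (3), with precision $p$ and stepsizes $1/(ps_1),\dots,1/(ps_m)$.

**Algorithm 4.1.** Feedback Algorithm.

Parameters. $M$, $p_0>1$.

Data. $x_0\in\mathbb R^n$.

- Step 0. Set $\bar p=p_0$.
- Step 1. Set $p=\bar p^{\,5/4}$ and $N=M^2\lceil\log_2p\rceil$. For $k=0,\dots,N-1$, take a short step with precision $\bar p(p/\bar p)^{k/N}$.
- Step 2. Take $N$ short steps with precision $p$.
- Step 3. Repeat the following $N$ times: call Subroutine 4.1 four times, and then take a long step with precision $p$.
- Step 4. Set $\bar p=p$, and go to Step 1.

**Theorem 4.2.** Suppose that Assumptions 2.1, 2.2, and 4.1 hold. Let $M$ be sufficiently large, let $p_0$ be sufficiently large for this $M$, and let $\|x_0-\hat x\|\le1/p_0$. Then all stepsizes of Algorithm 4.1 lie in $(0,1]$. Moreover, there is a $\beta>0$ such that $\|x_i-\hat x\|\le e^{-\beta i}$, where $i$ counts all steps.

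**Proof.** Let $\nu$ be the unique multiplier, and put

$$H=\sum_{j\in A}\nu^jf^j_{xx}(0),\qquad\bar S=\sum_{j\in A}\nu^ja_ja_j^T,\qquad P^\perp=I-P.$$

The matrix $\bar S$ is positive definite on $V$ and vanishes on $V^\perp$. Given $u\in V^\perp$, affine independence provides a vector $v$ such that $\langle a_j,v\rangle+\langle u,f^j_{xx}(0)u\rangle/2$ is the same for all $j\in A$. Averaging with $\nu$ shows that the common value is $\langle u,Hu\rangle/2$. Quadratic growth along the curve $\tau u+\tau^2v$ then gives

$$\langle u,Hu\rangle\ge2c\|u\|^2,\qquad u\in V^\perp.\tag{33}$$

Take $K$ from Lemma 2.2 with $B=1$. We show by induction that Step 1 always starts with

$$\|x\|\le\bar p^{\,-19/20},\qquad\bar p\|Px\|\le K,\tag{34}$$

and that the iterates in Steps 1–3 have norm at most $\rho\triangleq p^{-3/4}=\bar p^{\,-15/16}$. Initially, (34) holds.

(i) *Steps 1 and 2.* Their total length is at most $2NG/(M\bar p)=o(\rho)$, so $\|x\|=o(\rho)$ throughout. The weight $w$ is exponentially small in $\bar p$, and successive precisions have ratio at most $1+M^{-2}$. Hence Lemma 2.2 applies. Write $y=pPx$ and $h=P\nabla\psi_p(x)$. At the end of Step 2, we have $\|y\|\le K$ and $\|h\|=O(\rho)$.

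Whenever $\|x\|\le\rho$ and $\|y\|\le K$, relations (10) and (11) give $h=\nabla\Phi_0(y)+O(p^{-1/2})$, and hence

$$\|y-\bar y\|\le C(\|h\|+p^{-1/2}),\qquad\|h\|\le C(\|y-\bar y\|+p^{-1/2}).\tag{35}$$

(ii) *The calls of Subroutine 4.1.* Consider the convex set

$$\Omega\triangleq\{x\mid\|x\|\le\rho,\ \|pPx-\bar y\|\le p^{-1/3}\}.$$

The weights of $\Phi_0$ at $\bar y$ form a multiplier, so they equal $\nu$. Also, $P^\perp\nabla f^j=O(\rho)$ on $\Omega$ for $j\in A$. Thus, on $\Omega$, we have $\mu_p^j=\nu^j+O(p^{-1/3})$ for $j\in A$, and

$$S_p=\bar S+O(p^{-1/3}),\qquad S_pP^\perp=O(\rho),\qquad P^\perp\nabla\psi_p=O(\rho).\tag{36}$$

By Weyl's inequality, Substep 1 selects exactly $\dim V$ eigenvalues. They lie within $O(p^{-1/3})$ of the positive eigenvalues of $\bar S$. In particular, the stepsizes are $O(1/p)$, and

$$\prod_{k=1}^m(I-\bar S/s_k)=O(p^{-1/3})\quad\text{on }V.\tag{37}$$

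A step of size $1/(ps_k)$ changes $y$ by $O(\|h\|)$, and changes $P^\perp x$ by $O(\rho/p)$. If it stays in $\Omega$, then (4) and (36) give

$$h^+=(I-\bar S/s_k)h+O(p^{-1/3}\|h\|+p^{-3/2}).\tag{38}$$

Suppose that a repetition in Step 3 starts with

$$\|x\|\le\rho/2,\qquad\|y\|\le K,\qquad\|h\|\le p^{-2/5}.\tag{39}$$

By (35) and (38), the at most $4q$ steps of the four calls stay in $\Omega$. By (37), each call replaces $\|h\|$ by at most $C(p^{-1/3}\|h\|+p^{-3/2})$. After four calls,

$$\|h\|=O(p^{-3/2}),\qquad\|y-\bar y\|=O(p^{-1/2}).$$

(iii) *The long step.* It changes $y$ by $p\|h\|/M=O(p^{-1/2})$. For $u=P^\perp x$, we have

$$P^\perp\nabla\psi_p(x)=P^\perp Hu+o(1)\|u\|+O(1/p).$$

Let $M\ge L$. By (33), a whole repetition gives, for large $p$,

$$\|u^+\|\le(1-c/M)\|u\|+C/p.\tag{40}$$

Therefore, $\|u\|$ never exceeds its value at the start of Step 3 by more than $CM/p$. It follows that $\|x\|=o(\rho)$ throughout, and (35) restores (39) after every repetition. For $cM\ge1$, the $N$ repetitions end with $\|x\|=O(M/p)$. This proves (34) for the next execution of Step 1.

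Steps 1–3 contain at most $(4q+3)N$ steps, and $\log p$ grows geometrically from one execution to the next. Hence an iterate produced with the current $p$ has index $i=O(M^2\log p)$. Since its norm is at most $p^{-3/4}$, the result follows. □

## 5. Concluding Remarks

Under quadratic growth, steepest descent with exponential smoothing needs only $O(\log^2(1/t))$ steps locally, even at degenerate minimizers. On nondegenerate problems, this is the exact worst-case order for open-loop rules with stepsizes at most one, while feedback attains $O(\log(1/t))$. This supports the preference for feedback in Ref. 2, and shows that a well-designed open-loop rule loses only one logarithmic factor relative to linear convergence.

The results are asymptotic and assume exact arithmetic. The constants in the proofs are large, and the neighborhood in Theorem 3.1 may be very small. We make no claim about the practical efficiency of the parameter values used here. We have not treated nonisolated minimizers, and we have not determined whether a simple feedback rule makes (3) linearly convergent without Assumption 4.1.
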